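# A characterization of quantum mutual information via the chain rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all maps on bipartite states of finite-dimensional quantum systems which are invariant under local isometries and satisfy the chain rule. They are the maps $S(A)+S(B)-S(AB)$, with $S$ an arbitrary function of the non-zero eigenvalues. Quantum mutual information is therefore the only such map which assigns the Shannon entropy to perfectly correlated random variables. No positivity, monotonicity or continuity is assumed. The proof replaces copying by secret sharing, and it uses the chain rule a number of times bounded independently of the dimension, so the characterization is stable. For normal states on tensor products of arbitrary von Neumann algebras, we show that mutual information is the least normalized map satisfying the chain rule and data processing, and the only lower semicontinuous one.

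**Contents.** 1. Introduction · 2. Mutual Information · 3. Secret Sharing · 4. State Preparation · 5. Characterization Theorem · 6. Data Processing · 7. Characterization Theorem for von Neumann Algebras

## 1. Introduction

Since Shannon, a standard way to justify a measure of information has been to show that nothing else obeys the same rules. This has been done many times for Shannon entropy [1][11], and also for von Neumann entropy [23]. Quantum relative entropy has been characterized in finite dimensions [20][22][29], and recently on all von Neumann algebras by Longo [19]. The mutual information of finite random variables was characterized as an index of segregation in [14], as a benefit of side information in [18], and by six axioms of Faddeev type in the work of Fullwood [15].

Much less is known about quantum mutual information, and the recent review [27] notes that the axiomatic theory of mutual information lags behind that of entropy. Alhejji and Smith [2] proved that it is the only monotone linear combination of the entropies of two parties, but this presupposes an entropic formula. The theorems on relative entropy constrain a quantity under operations on the joint system, whereas a measure of correlation is constrained only under local ones. Fullwood's proof does not extend either. It rests on the Markov triangle $(X,(X,Y),Y)$, which contains two copies of each variable, and quantum states cannot be broadcast [7].

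Our main result is Theorem 5.1. It implies that quantum mutual information $\mathbb I$ is the only real-valued map $F$, defined on the bipartite states of all finite dimensions, with the following properties.

1. **Invariance:** $F$ is unchanged when an isometry is applied to either party.
2. **Chain Rule:** For every tripartite state,
$$F(A:B)+F(AB:C)=F(A:BC)+F(B:C).$$
3. **Calibration:** $F(X:X)=H(X)$ for every finite random variable $X$.

In fact we find every solution of axioms 1 and 2: each has the form $S(A)+S(B)-S(AB)$. In the cohomological language of [8], every invariant 2-cocycle is a coboundary. The proof derives this formula from at most $K$ instances of the chain rule, where $K$ is an absolute constant. So if axioms 1 and 3 hold and axiom 2 holds up to an error $\varepsilon$, then $|F-\mathbb I|\le K\varepsilon$ in every dimension.

Axiom 2 is one of the postulates behind information causality [25]. Al-Safi and Short [4] observed that it is automatic when mutual information is built from an entropy, and our theorem gives the converse for finite quantum systems. None of the three axioms can be omitted. The Shannon mutual information of the diagonal in fixed bases violates only axiom 1. The largest mutual information obtainable by local measurements violates only axiom 2. The combination $S(A)+S(B)-S(AB)$ of Rényi entropies of order 2 violates only axiom 3.

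For continuous random variables and for quantum fields, mutual information may be finite while the entropies are not, so a different argument is needed. In Theorem 7.1 we consider normal states on tensor products of arbitrary von Neumann algebras. We assume the chain rule, data processing, and the correct values on a trivial pair and a shared fair bit. We prove that $F\ge\mathbb I$, with equality on every state dominated by a multiple of a product state. Equality holds everywhere if $F$ is lower semicontinuous. Strong additivity, an axiom in [15], is derived along the way.

## 2. Mutual Information

Through Section 5, a *system* is a finite-dimensional Hilbert space, a *state* is a density operator, and $AB$ denotes $A\otimes B$. Random variables are identified with diagonal states. Logarithms are natural.

**Definition 2.1.** The *entropy* of a state is $H(\rho)=-\operatorname{Tr}\rho\log\rho$. The *mutual information* of a state $\rho$ on $AB$ is
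$$\mathbb I(A:B)=H(\rho_A)+H(\rho_B)-H(\rho).$$

**Definition 2.2.** Let $F$ map bipartite states to an abelian group. We write $F(\rho)$ or $F(A:B)$ for its values.

- $F$ is *invariant* if $F\big((V\otimes W)\rho(V\otimes W)^*\big)=F(\rho)$ for all isometries $V$ and $W$.
- The *defect* of $F$ at a state $\tau$ on $ABC$ is
$$\partial F(\tau)=\partial F(A,B,C)=F(A:B)+F(AB:C)-F(A:BC)-F(B:C).$$
- For a distribution $p$ we put $S_F(p)=F\big(\sum_x p(x)|x\rangle\langle x|\otimes|x\rangle\langle x|\big)$. For a state $\rho$ we put $S_F(\rho)=S_F(p)$, where $p$ is the list of its eigenvalues.

If $F$ is invariant, then $S_F(\rho)$ depends only on the non-zero eigenvalues of $\rho$, counted with multiplicity.

**Remark 2.3.** For random variables the chain rule is easy to solve. The triple $(X,X,Y)$ gives $F(X:XY)=F(X:X)$, and the triple $(X,Y,XY)$ then gives
$$F(X:Y)=F(X:X)+F(Y:Y)-F(XY:XY).$$
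Neither triple exists for a general quantum state.

**Notation 2.4.** Until the proof of Theorem 5.1, $F$ is an invariant map which vanishes on the state of $\mathbb C\otimes\mathbb C$. We write $a\approx b$ if
$$a-b=\sum_{i=1}^m\pm\,\partial F(\tau_i),$$
subject to three conditions. The signs and the states $\tau_i$ do not depend on $F$. The number $m$ is bounded by an absolute constant. The dimensions of the $\tau_i$ are bounded by an absolute power of the largest dimension occurring in the statement, taken to be at least 2.

We only ever combine a bounded number of these relations. A reader interested in the exact chain rule may read $\approx$ as equality.

**Proposition 2.5.** *If $A$ or $B$ is in a pure state, then $F(A:B)\approx0$.*

*Proof.* By invariance we may replace the pure system by $\mathbb C$. Now $\partial F(A,\mathbb C,\mathbb C)=F(A:\mathbb C)$ and $\partial F(\mathbb C,\mathbb C,B)=-F(\mathbb C:B)$. ∎

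## 3. Secret Sharing

We now construct a candidate entropy from $F$ by dividing a system into shares, none of which carries any information. Using a quantum code in this way goes back to [9], and computing on the shares is the method of [10].

Let $V:\mathbb C^2\to(\mathbb C^2)^{\otimes7}$ be the encoding isometry of the Steane code [28]. We need two standard facts [21, Chapter 10]. First, the channel from the input to any one output qubit is completely depolarizing. Second, the Hadamard gate $\mathsf H$ and the CNOT gate are transversal: applying either one before encoding is the same as applying it in each of the seven positions afterwards.

**Definition 3.1.** A *register* is a system $P=(\mathbb C^2)^{\otimes k}$ with $k\geq 1$. Its *shares* $P_1,\dots,P_7$ are obtained by applying $V$ to every qubit and collecting the $j$th outputs into $P_j$.

Whatever the state of $P$, each share is maximally mixed and independent of every system outside $P$.

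**Proposition 3.2.** *For every bipartite state, $F(A:B)\approx F(B:A)$.*

*Proof.* Let $\Theta(A:B)=F(A:B)-F(B:A)$. Expanding the defects gives
$$\partial F(A,B,C)-\partial F(B,A,C)+\partial F(B,C,A)=\Theta(A:B)+\Theta(A:C)-\Theta(A:BC).$$
Embed $B$ in a register and pass to its shares. Then
$$\Theta(A:B)=\Theta(A:B_1\cdots B_7)\approx\sum_{j=1}^7\Theta(A:B_j).$$
The sum depends only on $\rho_A$ and the size of the register. We may therefore replace $\rho_{AB}$ by the product of $\rho_A$ with a pure state, for which $\Theta\approx0$ by Proposition 2.5. ∎

**Definition 3.3.** The *total correlation* of a list of systems is
$$T(A_1,\dots,A_m)=\sum_{i=2}^mF(A_1\cdots A_{i-1}:A_i).$$

It is exactly invariant under unitaries acting on the individual $A_i$.

**Proposition 3.4.** *Let $m\le14$.*

*i. Divide $A_1,\dots,A_m$ into consecutive lists $L_1,\dots,L_r$, and let $B_i$ be the composite of the systems in $L_i$. Then*
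$$T(A_1,\dots,A_m)\approx T(B_1,\dots,B_r)+\sum_iT(L_i).$$

*ii. Up to $\approx$, the value $T(A_1,\dots,A_m)$ does not depend on the order of the systems.*

*Proof.* i. First let $r=2$. If $L_2$ has one member, the statement is the definition of $T$. Appending a system $C$ to $L_2$ increases the left side by $F(B_1B_2:C)$ and the right side by $F(B_2:C)+F(B_1:B_2C)-F(B_1:B_2)$. These increments differ by $\partial F(B_1,B_2,C)$. This proves the case $r=2$, and the general case follows by splitting off the last list repeatedly.

ii. Apply item i with one list $(A_i,A_{i+1})$ and all others singletons. By Proposition 3.2, exchanging $A_i$ and $A_{i+1}$ preserves $T$ up to $\approx$. At most $\binom{14}{2}$ exchanges are needed. ∎

**Definition 3.5.** For a state $\rho$ of a $k$-qubit register $P$, let $t(\rho)=T(P_1,\dots,P_7)$, and let
$$s(\rho)=t\big(|0^k\rangle\langle0^k|\big)-t(\rho).$$

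For $F=\mathbb I$ this gives $s=H$. For general $F$ it is not yet clear that $s$ is unitarily invariant.

**Proposition 3.6.** *Let $P$ and $Q$ be registers.*

*i. For a state $\rho$ on $PQ$, we have $F(P:Q)\approx s(\rho_P)+s(\rho_Q)-s(\rho)$.*

*ii. If $C$ is a circuit of Hadamard and CNOT gates, of any length, then $s(C\rho C^*)=s(\rho)$. This includes all permutations of the qubits.*

*iii. Appending qubits in the state $|0\rangle$ preserves $s$ up to $\approx$.*

*iv. For a state $\rho$ on $PQ$ and a unitary $U$ acting on $P$ alone,*
$$s(U\rho U^*)-s(\rho)\approx s(U\rho_PU^*)-s(\rho_P).$$

*Proof.* i. The shares of the register $PQ$ are the systems $P_jQ_j$. Group the fourteen systems $P_j,Q_j$ first by letter and then by index. Proposition 3.4 and invariance give
$$t(\rho_P)+t(\rho_Q)+F(P:Q)\approx t(\rho)+\sum_{j=1}^7F(P_j:Q_j).$$
Each $P_jQ_j$ is maximally mixed, so the last sum does not depend on $\rho$. Now subtract the same relation for the all-zero state, where $F(P:Q)=0$.

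ii. By transversality, applying $C$ to a register amounts to applying $C$ separately to each share. This leaves $T$ unchanged.

iii. Apply item i and Proposition 2.5, with $Q$ the register of new qubits.

iv. Apply item i to $\rho$ and to $U\rho U^*$, and subtract. The terms $F(P:Q)$ and $s(\rho_Q)$ cancel. ∎

## 4. State Preparation

In this section we show that $s\approx0$ on pure states. The first step enlarges the discrete set of gates in Proposition 3.6.

**Proposition 4.1.** *If $\Lambda$ is a diagonal unitary on a register $P$, then $s(\Lambda\rho\Lambda^*)\approx s(\rho)$.*

*Proof.* Adjoin a register $Q$ of the same size, and let $\rho'=\rho\otimes|0^k\rangle\langle0^k|$. Let $C$ be the CNOT circuit $|x,y\rangle\mapsto|x,x+y\rangle$, and put $\rho''=C\rho'C^*$. Since $\Lambda$ commutes with $C$, items iv and ii of Proposition 3.6 give
$$s(\Lambda\rho\Lambda^*)-s(\rho)\approx s(\Lambda\rho'\Lambda^*)-s(\rho')=s(\Lambda\rho''\Lambda^*)-s(\rho'')\approx s(\Lambda\rho''_P\Lambda^*)-s(\rho''_P).$$
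The marginal $\rho''_P$ is diagonal, so the last difference is zero. ∎

We will prepare every pure state exactly, using a bounded number of diagonal unitaries. Approximate preparation with a bounded number of oracle queries is known from [17][26]. We give a direct construction, because an approximation is of no use when $F$ may be discontinuous.

**Definition 4.2.** Let $p$ be a finite distribution whose atoms of positive mass are labelled by distinct bit strings of a common length. We write $|p\rangle=\sum_x\sqrt{p(x)}\,|x\rangle$. A *splitting* of $p$ is the law of $(X,Y_1,\dots,Y_l)$, where $X$ has law $p$ and the $Y_j$ are bits which are conditionally independent given $X$.

One splitting can divide each atom into two parts in arbitrary proportions. One splitting can also divide each atom $x$ into $2^{j(x)}$ equal parts, for any choice of $j(x)\le l$.

**Lemma 4.3.** *If $q$ is a relabelling or a splitting of $p$, then $s(|q\rangle)\approx s(|p\rangle)$.*

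*Proof.* For any function $f$ between bit strings, the gate $|x,y\rangle\mapsto|x,y+f(x)\rangle$ is the diagonal gate $(-1)^{f(x)\cdot y}$ conjugated by Hadamard gates on $y$. If $f$ is injective on the support of $p$, two such gates perform
$$|x,0\rangle\mapsto|x,f(x)\rangle\mapsto|0,f(x)\rangle$$
on that support. Propositions 3.6 and 4.1 then give the claim for relabellings.

For a splitting, choose angles with $\sin^2(\theta_j(x)/2)=\Pr(Y_j=1\mid X=x)$. Append $l$ qubits in the state $|0\rangle$. Apply $\mathsf H^{\otimes l}$ to them, then the diagonal gate $\exp\big(i\sum_j\theta_j(x)y_j\big)$, and then $\mathsf H^{\otimes l}$ again. The resulting amplitudes have moduli $\sqrt{q(x,y)}$, and one more diagonal gate removes their phases. ∎

**Proposition 4.4.** *For every pure state $\psi$ of a register, $s(\psi)\approx0$.*

*Proof.* After a diagonal gate we may assume that $\psi=|p\rangle$, where $p$ has at most $N=2^k$ atoms. Put $\eta=1/(4N)$. We transform $p$ in four steps.

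1. Divide each atom of mass at least $\eta$ into $2^j$ equal parts of mass in $[\eta,2\eta)$. This is one splitting, with $l=k+2$.
2. The atoms of mass less than $\eta$ number at most $N$ and have total mass less than $1/4$. The other atoms therefore number more than $(3/4)/(2\eta)>N$. Merge each small atom with a different large one. This is the reverse of a splitting, and all masses now lie in $[\eta,3\eta)$.
3. Lay the atoms out as consecutive intervals in $[0,1]$, and cut them at the multiples of $\eta$. Each atom is cut into at most four pieces, which takes two splittings.
4. Each cell $[i\eta,(i+1)\eta]$ contains at most two pieces, because the intervals had length at least $\eta$. Merge the pieces within each cell. This is the reverse of a splitting.

The result is the uniform distribution on $4N$ points. Its vector is $\mathsf H^{\otimes(k+2)}|0^{k+2}\rangle$, on which $s$ vanishes. Every intermediate distribution has at most $8N$ atoms, so all registers used have $O(k)$ qubits. A bounded number of applications of Lemma 4.3 now gives $s(\psi)\approx0$. ∎

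## 5. Characterization Theorem

**Theorem 5.1 (Solution of the Chain Rule).** *There is an absolute constant $K$ with the following property. Let $\rho$ be a state on $AB$, where $d=\dim AB\ge2$. Then there are signs and tripartite states $\tau_1,\dots,\tau_m$, with $m\le K$ and each $\tau_i$ of dimension at most $d^K$, such that*
$$F(\rho)=S_F(\rho_A)+S_F(\rho_B)-S_F(\rho)+\sum_{i=1}^m\pm\,\partial F(\tau_i)\tag{5.1}$$
*for every invariant map $F$ with values in any abelian group.*

We need one more lemma. Its proof explains why it was enough to prepare states, without implementing arbitrary unitaries.

**Lemma 5.2.** *For every state $\rho$ of a register, $s(\rho)\approx S_F(\rho)$.*

*Proof.* Let $U$ be a unitary for which $\rho'=U\rho U^*$ is diagonal. Let $\psi$ be a purification of $\rho$ using a second register of the same size. By item iv of Proposition 3.6 and by Proposition 4.4,
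$$s(\rho')-s(\rho)\approx s(U\psi)-s(\psi)\approx0.$$
Write $\rho'=\sum_xp(x)|x\rangle\langle x|$ and $\gamma=\sum_xp(x)|x,x\rangle\langle x,x|$. We obtain $\gamma$ from $\rho'$ by appending zeros and applying CNOT gates, so $s(\gamma)\approx s(\rho')$. Both marginals of $\gamma$ equal $\rho'$. Item i of Proposition 3.6 therefore gives
$$S_F(\rho)=F(\gamma)\approx2s(\rho')-s(\gamma)\approx s(\rho).\qquad∎$$

*Proof of Theorem 5.1.* Subtracting a constant from $F$ preserves its defects and lowers both sides of (5.1) by that constant. We may thus assume that $F$ vanishes on $\mathbb C\otimes\mathbb C$. Embed each of $A$ and $B$ in a register of $\lceil\log_2d\rceil$ qubits. By item i of Proposition 3.6 and Lemma 5.2,
$$F(\rho)\approx s(\rho_A)+s(\rho_B)-s(\rho)\approx S_F(\rho_A)+S_F(\rho_B)-S_F(\rho).$$
By Notation 2.4, this is the assertion. ∎

**Corollary 5.3 (Characterization of Quantum Mutual Information).** *An invariant map $F$ satisfies the chain rule if and only if*
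$$F(\rho)=S(\rho_A)+S(\rho_B)-S(\rho)$$
*for a function $S$ of the non-zero eigenvalues, and then $S=S_F$. If such an $F$ is real-valued, the following statements hold.*

*i. If $F(X:X)=H(X)$ for all finite random variables $X$, then $F=\mathbb I$.*

*ii. If $F$ is non-negative and vanishes on product states, then there are $a,b\ge0$ with*
$$F(\rho)=a\,\mathbb I(\rho)+b\log\frac{\operatorname{rank}\rho_A\,\operatorname{rank}\rho_B}{\operatorname{rank}\rho}.$$
*If $F$ is also continuous in each dimension, then $b=0$.*

*Proof.* Theorem 5.1 gives the formula for $F$. Conversely, if $F$ has this form, then both sides of the chain rule equal $S(A)+S(B)+S(C)-S(ABC)$, and evaluating $F(X:X)$ gives $S=S_F$. Item i is immediate.

In item ii, the function $S_F$ on finite distributions is symmetric and unchanged by adding null outcomes. It is also subadditive, and additive on independent pairs. By the theorem of Aczél, Forte and Ng [1], every such function equals $aH(p)+b\log|\operatorname{supp}p|$ with $a,b\ge0$. It is continuous only if $b=0$. ∎

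**Corollary 5.4 (Stability).** *Let $F$ be real-valued and invariant, with $F(X:X)=H(X)$ for all finite random variables $X$. Suppose that $|\partial F(\tau)|\le\varepsilon(\dim\tau)$ for all $\tau$, where $\varepsilon$ is non-decreasing. Then every bipartite state of dimension $d\geq 2$ satisfies*
$$|F(\rho)-\mathbb I(\rho)|\le K\,\varepsilon(d^K).$$

*Proof.* Put $S_F=H$ in (5.1). ∎

For example, a defect of order $O(1)$, $O(\log\log d)$ or $o(\log d)$ forces such an $F$ to agree with $\mathbb I$ up to an error of the same order.

**Corollary 5.5.** *Let $J(A:B|C)$ be a real-valued map on tripartite states which is invariant under local isometries and symmetric in $A$ and $B$. Suppose that*
$$J(A:BC|D)=J(A:B|D)+J(A:C|BD),$$
*and that $J(X:X|\mathbb C)=H(X)$ for all finite random variables $X$. Then $J$ is the quantum conditional mutual information.*

*Proof.* Let $F(A:B)=J(A:B|\mathbb C)$. Then $J(A:C|B)=F(A:BC)-F(A:B)$, and the symmetry of $J$ gives the chain rule for $F$. Thus $F=\mathbb I$ by Corollary 5.3. ∎

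## 6. Data Processing

From here on, a *system* is a von Neumann algebra, a *state* is a normal state, and $AB$ is the spatial tensor product. A *channel* is the predual of a normal unital completely positive map. With $D$ denoting Araki's relative entropy, the mutual information of a state $\omega$ on $AB$ is
$$\mathbb I(\omega)=D(\omega\|\omega_A\otimes\omega_B).$$

Fix a class $\mathcal C$ of systems which contains every $\mathbb C^n$ and is closed under tensor products. One may take all von Neumann algebras. One may also take the commutative ones, which describe pairs of random variables having a density with respect to a product measure.

**Definition 6.1.** A *correlation measure* on $\mathcal C$ assigns a value $F(\omega)=F(A:B)\in[0,\infty]$ to each state on $AB$, for $A,B\in\mathcal C$, subject to the following conditions.

- *Data processing:* $F$ does not increase when a channel is applied to either party.
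- *Chain rule:* $F(A:B)+F(AB:C)=F(A:BC)+F(B:C)$.
- *Normalization:* $F(\mathbb C:\mathbb C)=0$, and $F(X:X)=\log2$ for a fair bit $X$.

Let $F$ be a correlation measure. It takes equal values on states which local channels convert into each other. In particular it vanishes on product states.

Let $Z$ be a finite random variable with law $p$, and let $\omega^\bullet=(\omega^z)$ be a family of states on $AB$. We write $F[p,\omega^\bullet]$ for $F(ZA:ZB)$, evaluated on the state in which both parties hold $Z$, and $AB$ is in the state $\omega^z$ when $Z=z$. We use the convention $0\cdot\infty=0$.

**Proposition 6.2 (Strong Additivity).** *A correlation measure is additive under tensor products and equals $\mathbb I$ on pairs of finite random variables. Moreover,*
$$F[p,\omega^\bullet]=H(p)+\sum_zp(z)F(\omega^z).\tag{6.1}$$

*Proof.* Write $S(p)=S(Z)=F(Z:Z)$. Let $\tau^\bullet$ be a family of states on $A'B'$, and give $ABA'B'$ the conditional states $\omega^z\otimes\tau^z$. Apply the chain rule to $(ZA,ZA',ZBB')$. A party holding $Z$ can prepare any system which is conditionally independent of the rest, so we obtain
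$$S(p)+F[p,\omega^\bullet\otimes\tau^\bullet]=F[p,\omega^\bullet]+F[p,\tau^\bullet].\tag{6.2}$$
For constant $Z$, this is additivity.

Let $X$ take values in $\mathbb Z/m$. Let $U$ be independent of $X$ with the uniform law $u_m$, and let $W=X+U$. The chain rule for $(U,W,X)$ reads
$$F(U:W)+S(X)=S(u_m).$$
Thus $S(X)\le S(u_m)$, and in particular $S(u_m)$ is non-decreasing in $m$. Since $S(u_{mn})=S(u_m)+S(u_n)$, comparing $m^j$ with powers of 2 gives $S(u_m)=\log m$. Hence
$$0\le S(p)\le\log|\operatorname{supp}p|.\tag{6.3}$$

Now put $G[p,\omega^\bullet]=F[p,\omega^\bullet]-S(p)$, which is non-negative by data processing. By (6.2), $G$ is additive in the family of states. It is also unchanged if $Z$ is replaced by a finite refinement $Y$, with the state of $AB$ still depending only on $Z$. To see this, take $\tau^z$ in (6.2) to be the law of $(Y,Y)$ given $Z=z$.

Fix a product state $\pi$ on $AB$, and let $\phi_\omega(t)=G[(t,1-t),(\omega,\pi)]$. Define $\omega^{y,z}$ to be $\omega^y$ if $y=z$, and $\pi$ otherwise. Parties who know $z$ can locally convert $\omega^z$ to $\bigotimes_y\omega^{y,z}$ and back. The two properties of $G$ then give
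$$G[p,\omega^\bullet]=\sum_yG[p,\omega^{y,\bullet}]=\sum_y\phi_{\omega^y}(p(y)).$$
Apply this to the law $(t,t',1-t-t')$ and the family $(\omega,\omega,\pi)$. Since $\phi_\pi=0$, we get $\phi_\omega(t+t')=\phi_\omega(t)+\phi_\omega(t')$. As $\phi_\omega$ is non-negative, it is monotone, and so $\phi_\omega(t)=t\phi_\omega(1)=tF(\omega)$. This proves (6.1) with $S$ in place of $H$.

To identify $S$, take $n$ independent samples from a law $q$, and let $Z$ be their empirical distribution. Given $Z$, the sample is uniform on a finite set, and $S=H$ on uniform laws. Strong additivity of $S$ and of $H$ gives
$$n\big(S(q)-H(q)\big)=S(Z)-H(Z).$$
The right side is $O(\log n)$ by (6.3), so $S=H$.

Finally, $F(X:Y)\le S(XY)<\infty$ for finite random variables, so the computation in Remark 2.3 gives $F(X:Y)=\mathbb I(X:Y)$. ∎

**Proposition 6.3.** *Let $F$ be a correlation measure.*

*i. If $\omega=\sum_zp(z)\omega^z$, then*
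$$F(\omega)\le\sum_zp(z)F(\omega^z)+H(p)\qquad\text{and}\qquad\sum_zp(z)F(\omega^z)\le F(\omega)+H(p).$$

*ii. If $\omega\le\lambda\pi$ for a product state $\pi$, then $F(\omega)\le1+\log\lambda$.*

*Proof.* i. The first inequality follows from (6.1) by discarding both copies of $Z$. For the second, data processing gives $F(Z:M)\le H(p)$ and $F(M:Z)\le H(p)$ for any system $M$. The chain rule for $(Z,A,BZ)$ and then for $(A,B,Z)$ therefore yields
$$F(ZA:BZ)\le H(p)+F(A:BZ)\le2H(p)+F(A:B).$$
Now use (6.1).

ii. We may assume $\lambda>1$. Then $\pi$ is a mixture of $\omega$, with weight $1/\lambda$, and one other state. As $F(\pi)=0$, item i gives $F(\omega)\le\lambda H(1/\lambda,1-1/\lambda)\le1+\log\lambda$. ∎

## 7. Characterization Theorem for von Neumann Algebras

**Theorem 7.1.** *Let $F$ be a correlation measure on $\mathcal C$.*

*i. $F(\omega)\ge\mathbb I(\omega)$ for every state $\omega$.*

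*ii. $F(\omega)=\mathbb I(\omega)$ whenever $\omega\le\lambda\pi$ for some product state $\pi$ and some $\lambda<\infty$. This covers all states of finite-dimensional systems.*

*iii. If $F$ is norm lower semicontinuous on each pair of systems, then $F=\mathbb I$.*

*Conversely, $\mathbb I$ is a lower semicontinuous correlation measure.*

We use the following known facts.

**(R1)** Relative entropy is monotone under channels, jointly convex and jointly lower semicontinuous. If $\sigma\le t\sigma'$, then $D(\rho\|\sigma')\le D(\rho\|\sigma)+\log t$. Also
$$D(\omega\|\sigma_A\otimes\sigma_B)=\mathbb I(\omega)+D(\omega_A\|\sigma_A)+D(\omega_B\|\sigma_B).$$
See [22, Chapter 5].

**(R2)** (Stein's lemma.) Suppose $\rho\le\lambda\sigma$ and $0<\varepsilon<1$. Let $\beta_n$ be the infimum of $\sigma^{\otimes n}(E)$ over all $0\le E\le1$ with $\rho^{\otimes n}(E)\ge1-\varepsilon$. Then $-\frac1n\log\beta_n\to D(\rho\|\sigma)$. See [24], or [19, Proposition 3.1] applied on the support of $\sigma$.

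**(R3)** Let $\sigma$ be a faithful state on $M$, with vector $\Omega$ in the natural cone. Let $h=h^*\in M$ be entire analytic for the modular group of $\sigma$. Then $\rho(h)-D(\rho\|\sigma)$ attains its maximum over states at Araki's perturbed state, whose vector in the natural cone has the form $\Gamma\Omega$ with $\Gamma\in M$. See [6][13] and [22, Chapter 12].

The proof of Theorem 7.1 requires three lemmas. Squeezing an additive quantity between asymptotic bounds is the strategy of [20][29][19]. Here the chain rule must supply both bounds. For the lower one we combine it with the position-based coding of [5].

**Lemma 7.2.** *Every correlation measure satisfies $F\ge\mathbb I$.*

*Proof.* Let $\pi=\omega_A\otimes\omega_B$, and let $Z$ be uniform on $\{1,\dots,N\}$. Given $Z=j$, put $AB_j$ in the state $\omega$, and put the other factors of $\mathbf B=B_1\cdots B_N$ independently in the state $\omega_B$. Then $\mathbf B$ is independent of $Z$, and $F(A:\mathbf BZ)=F(\omega)$. The chain rule gives
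$$F(\omega)=F(A:\mathbf B)+F(A\mathbf B:Z)\ge F(A\mathbf B:Z).$$

Let $E\in AB$ satisfy $0\le E\le1$, and let $E_j$ be its copy on $AB_j$. For $\eta>0$ put $R=\eta1+\sum_jE_j$ and $M_j=R^{-1/2}E_jR^{-1/2}$. The inequality of Hayashi and Nagaoka [16, Lemma 2] states that
$$1-M_j\le2(1-E_j)+4(R-E_j).$$
Complete the $M_j$ to a measurement by adding a failure outcome. This measurement guesses $Z$ with error probability at most $2(1-\omega(E))+4N\pi(E)+4\eta$. We apply data processing, Proposition 6.2 and Fano's inequality, and let $\eta\to0$. This gives
$$F(\omega)\ge\big(1-2(1-\omega(E))-4N\pi(E)\big)\log N-\log2.\tag{7.1}$$

There is nothing to prove if $\mathbb I(\omega)=0$, so let $0<r<r'<\mathbb I(\omega)$. Put $\pi_t=(1-t)\pi+t\omega$. By lower semicontinuity of $D$, there is a small $t>0$ with $D(\omega\|\pi_t)+\log(1-t)>r'$. We have $\omega\le\pi_t/t$ and $\pi\le\pi_t/(1-t)$. So for fixed $\varepsilon$ and large $n$, (R2) supplies $E$ with
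$$\omega^{\otimes n}(E)\ge1-\varepsilon,\qquad\pi^{\otimes n}(E)\le e^{-nr'}.$$
Apply (7.1) to $\omega^{\otimes n}$ with $N=\lceil e^{nr}\rceil$, and divide by $n$. Additivity gives $F(\omega)\ge(1-2\varepsilon)r$ in the limit. Now let $\varepsilon\to0$ and $r\uparrow\mathbb I(\omega)$. ∎

The upper bound uses a vector form of the smoothing lemma of [12], together with a mixing argument in the style of [3]. No continuity of $F$ is needed.

**Lemma 7.3.** *If $\pi$ is a product state and $\omega\le\lambda\pi$, then $F(\omega)\le D(\omega\|\pi)$.*

*Proof.* Fix $r>D(\omega\|\pi)$ and $0<\varepsilon<1$, and enlarge $\lambda$ so that $\lambda\ge e^r$. Put $\rho=\omega^{\otimes n}$ and $\sigma=\pi^{\otimes n}$, and let $\delta$ be the positive part of $\rho-e^{nr}\sigma$. Its support $E$ satisfies $\sigma(E)\le e^{-nr}$ and $\rho(E)\ge\delta(1)$. By (R2), applied with error $1-\varepsilon^2$, we have $\delta(1)\le\varepsilon^2$ for all large $n$.

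Let $\xi,\zeta_1,\zeta_2$ be the GNS vectors of $\rho$, $e^{nr}\sigma$ and $\delta$. Since $\rho\le e^{nr}\sigma+\delta$, the map $x\zeta_1\oplus x\zeta_2\mapsto x\xi$ is a contraction. Extend it by zero on the orthogonal complement of its domain, obtaining an intertwining contraction $W$. Put $\xi_1=W(\zeta_1\oplus0)$ and $\xi_2=W(0\oplus\zeta_2)$, so that $\xi=\xi_1+\xi_2$. The corresponding vector functionals satisfy
$$\rho_1\le e^{nr}\sigma,\qquad\rho_2(1)\le\varepsilon^2,\qquad\rho_1(1)\le(1+\varepsilon)^2,\qquad\rho_2\le2\rho+2\rho_1\le4\lambda^n\sigma.$$

By the Cauchy–Schwarz inequality, $\rho\le\tau_1+\tau_2$, where $\tau_1=(1+\varepsilon)\rho_1$ and $\tau_2=(1+\varepsilon^{-1})\rho_2$. The masses $m_i=\tau_i(1)$ satisfy $m_1\le(1+\varepsilon)^3$ and $m_2\le2\varepsilon$. Moreover $\tau_i\le\lambda_i\sigma$, with $\lambda_1=2e^{nr}$ and $\lambda_2=8\lambda^n/\varepsilon$.

Let $m=m_1+m_2$ and $\tau=(\tau_1+\tau_2)/m$. Then $\tau$ is a mixture of two states, one of which is $\rho$ with weight $1/m$. It is also a mixture of the states $\tau_i/m_i$, where a term with $m_i=0$ is omitted. Proposition 6.3 gives
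$$nF(\omega)=F(\rho)\le m\big(F(\tau)+\log2\big)\le\sum_im_i\Big(1+\log\frac{\lambda_i}{m_i}\Big)+2m\log2.$$
Since $-m_i\log m_i\le1$, dividing by $n$ and letting $n\to\infty$ yields
$$F(\omega)\le(1+\varepsilon)^3r+2\varepsilon\log\lambda.$$
Now let $\varepsilon\to0$ and $r\downarrow D(\omega\|\pi)$. ∎

**Lemma 7.4.** *If $D(\rho\|\sigma)<\infty$, then there are states $\rho_k\le\lambda_k\sigma$ such that $\rho_k\to\rho$ in norm and $\limsup_kD(\rho_k\|\sigma)\le D(\rho\|\sigma)$.*

*Proof.* Restricting to the support of $\sigma$, we may assume that $\sigma$ is faithful on $M$. Let $\mathcal D$ be the convex set of states dominated by a multiple of $\sigma$. On the self-adjoint part of $M_*$, let $f$ equal $D(\cdot\|\sigma)$ on $\mathcal D$ and $+\infty$ elsewhere. Let $f^*$ be its convex conjugate.

Fix $h=h^*\in M$, and let $\alpha_t$ be the modular group of $\sigma$. The elements
$$h_k=\sqrt{k/\pi}\int e^{-kt^2}\alpha_t(h)\,dt$$
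are entire analytic and converge $\sigma$-weakly to $h$. Since $f$ is invariant under the modular group, averaging gives $f^*(h_k)\le f^*(h)$.

The maximizer in (R3) for $h_k$ belongs to $\mathcal D$. Indeed, its vector is fixed by the modular conjugation $J$, so it equals $J\Gamma J\Omega$ with $J\Gamma J\in M'$. The state is thus at most $\|\Gamma\|^2\sigma$. It follows that
$$\rho(h_k)-D(\rho\|\sigma)\le f^*(h_k)\le f^*(h).$$
Letting $k\to\infty$ and taking the supremum over $h$ gives $f^{**}(\rho)\le D(\rho\|\sigma)$. By the Fenchel–Moreau theorem, $f^{**}$ is the norm lower semicontinuous hull of $f$, which proves the lemma. ∎

*Proof of Theorem 7.1.* Item i is Lemma 7.2.

For item ii, let $\omega\le\lambda\,\pi_A\otimes\pi_B$, and for $0<t<1$ put
$$\pi^t=\big((1-t)\omega_A+t\pi_A\big)\otimes\big((1-t)\omega_B+t\pi_B\big).$$
Then $\omega\le\lambda t^{-2}\pi^t$ and $\omega_A\otimes\omega_B\le(1-t)^{-2}\pi^t$. By Lemma 7.3 and (R1),
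$$F(\omega)\le D(\omega\|\pi^t)\le\mathbb I(\omega)-2\log(1-t).$$
Let $t\to0$ and use item i.

For item iii, item i allows us to assume that $\mathbb I(\omega)<\infty$. Choose states $\omega_k\to\omega$ by Lemma 7.4, with $\sigma=\omega_A\otimes\omega_B$. By item ii and (R1),
$$F(\omega)\le\liminf_kF(\omega_k)=\liminf_k\mathbb I(\omega_k)\le\limsup_kD(\omega_k\|\sigma)\le\mathbb I(\omega).$$

Conversely, $\mathbb I$ is normalized, and (R1) gives data processing and lower semicontinuity. It also shows that both sides of the chain rule equal $D(\omega_{ABC}\|\omega_A\otimes\omega_B\otimes\omega_C)$. ∎

**Remark 7.5.** Semicontinuity cannot be dropped from item iii. On commutative systems, let $\iota$ be the logarithm of the density of $\omega$ with respect to $\omega_A\otimes\omega_B$. Put $F=\mathbb I$ if $\iota\in L^2(\omega)$, and $F=\infty$ otherwise.

The negative part of $\iota$ always has exponential tails. Data processing therefore follows from the convexity of $t(\log_+t)^2$. Each side of the chain rule is finite exactly when the tripartite log-density is square integrable, so the chain rule holds too. But $F(X:X)=\infty$ for a countably valued $X$ of finite entropy for which $\log p(X)$ has infinite variance.
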